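\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Si}{Si}
\numberwithin{equation}{section}

\title{Edge saturation and thresholded iterated Tikhonov regularization for binary images}
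\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional and iterated Tikhonov methods were designed to preserve details such as edges, but their convergence theory does not say how accurately an edge is located. We study this question for binary images, deterministic noise of level $\delta$, and elliptic operators that smooth by $a>1/2$ derivatives. We first prove a saturation result that linear iteration cannot overcome. For the Bessel potential operator in the plane and a smooth shape with a nondegenerate boundary point, the level sets produced by a large class of convergent filter methods misclassify an area of order at least $\delta^{2/(a+3/2)}$ in the worst case. For $a\ge1$ the class contains all stationary and nonstationary iterated weighted and fractional Tikhonov methods. We then show that the barrier disappears if each residual is computed from the thresholded iterate. In every dimension $d\ge2$, if the weight exponent is large enough, $n$ weighted Tikhonov steps from the zero initial guess recover a set with $C^k$ boundary, $2\le k\le 2n$, up to a volume $O(\delta^{k/(k+a-1/2)})$. No method has a better order on this class. With a different regularization parameter the same iteration is of optimal order in the Hausdorff distance.
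\end{abstract}

%-------------------------------------------------------------
\section{Introduction}
%-------------------------------------------------------------
Let $K:L^2(\R^d)\to\Y$ be a bounded linear operator into a Hilbert space. We wish to solve
\begin{equation}\label{eq:problem}
Kf=y
\end{equation}
from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. The operator is elliptic and smooths by $a>1/2$ derivatives (Assumption~\ref{ass}), so the problem is ill-posed. The model case is $K^*K=(I-\Delta)^{-a}$. The solution is a binary image $f^\dag=\one_\Omega$, and the detail to be recovered is its edge $\Gamma=\partial\Omega$.

Tikhonov regularization blurs edges. To reduce this effect, Klann and Ramlau \cite{KR} and Hochstenbach and Reichel \cite{HR} inserted fractional exponents in the Tikhonov filter; see \cite{GKRR} for a comparison. Bianchi, Buccini, Donatelli and Serra-Capizzano \cite{BBDS} studied the saturation of both methods, showed that iteration overcomes it, and reported better corners and edges in their experiments. Their theorems, like the classical ones \cite{EHN}, concern source conditions $f^\dag\in R((K^*K)^{\nu/2})$, and the gain from iteration appears for large $\nu$. An image with an edge satisfies such a condition only for $\nu<1/(2a)$. This yields squared errors $O(\delta^\theta)$ with $\theta<1/(a+1/2)$, however smooth $\Gamma$ may be. The theory thus leaves open how well these methods locate an edge, and whether iteration helps.

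We answer both questions for binary images. The benchmark is that, if $\Gamma$ is of class $C^k$, no method can guarantee a misclassified volume of smaller order than
\begin{equation}\label{eq:rate}
\delta^{\frac{k}{k+a-1/2}}
\end{equation}
(Proposition~\ref{prop:lower}). The limit of the classical theory corresponds to $k=1$.

Our first result, Theorem~\ref{thm:sat}, says that level sets of filter reconstructions stop at $k=2$. It is proved for the model operator in the plane and for each smooth set with a nondegenerate boundary point, for instance a noncircular ellipse. It covers Tikhonov, Landweber and spectral cut-off regularization and, if $a\ge1$, every method of \cite{BBDS} with any parameter sequences. The filter and the level may even be chosen with knowledge of $\Omega$, as long as the reconstruction is close to $f^\dag$ in $L^2$. This saturation is caused by the curvature of $\Gamma$, and infinite qualification does not remove it.

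Our main result, Theorem~\ref{thm:main}, says that one change in the iterated weighted Tikhonov method of \cite{BBDS} does remove it. With $R_{\alpha,r}$ the weighted Tikhonov operator, set
\[
u_0=0,\qquad u_{j+1}=u_j+R_{\alpha,r}\big(y^\delta-K\one_{\{u_j>1/2\}}\big).
\]
Each step gains two orders of boundary smoothness. If $d\ge2$, $r\ge1$ and $a(r+1)>4n+2d$, then for a suitable $\alpha$ the set $\{u_n>1/2\}$ attains \eqref{eq:rate} for $2\le k\le2n$. Another choice of $\alpha$ gives the optimal order in the Hausdorff distance. The cost is $n$ linear solves, and no initial shape, topological information or source condition is needed.

Related work comes from three directions. For total variation regularization, level sets converge in the Hausdorff distance under a source condition \cite{CDPP,IMS}, and the individual shapes converge smoothly under a nondegenerate source condition \cite{DDP}. Rates for level sets are known in particular situations, such as $O(\delta^{1/4})$ in area for anisotropic total variation \cite{HW} and Hausdorff rates for fractional Laplacian denoising \cite{IM}. In statistics, boundary estimation is treated in \cite{KT}; with indirect data and white noise, \cite{CD} deals with $C^2$ edges and \cite{GZ} with convex sets. Finally, our iteration is a level set method in the sense of \cite{Sa,Bu,LS}, and it accumulates preconditioned residuals as the linearized Bregman iteration of \cite{COS} does. We know of no earlier proof that an iteration of this kind has optimal order on classes of smooth shapes. It is well known that a smoothing kernel moves a level line in proportion to its curvature \cite{MBO}, and the leading term of the analogous error of edge detectors was cancelled in \cite{VV}. What is new here is a lower bound for all filters of a class at once, and a correction to arbitrary order that is stable under noise.

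Section~\ref{sec:prel} fixes the setting and proves the general lower bounds. Section~\ref{sec:sat} contains the saturation theorem. Section~\ref{sec:iter} analyzes the thresholded iteration, first for exact and then for perturbed data. Two lemmas on integral kernels are proved in Appendix~\ref{app}.

%-------------------------------------------------------------
\section{Preliminaries}\label{sec:prel}
%-------------------------------------------------------------
Spaces are real, and are complexified when the Fourier transform is used. We write $x=(x',x_d)$ and $\br{x}=(1+|x|^2)^{1/2}$. The Lebesgue measure of $E$ is $|E|$, the Hausdorff distance is $d_H$, and $B_\varrho$ is the ball of radius $\varrho$ about the origin. The positive constants $c,C$ may vary from line to line. We use twice that $\Si(t)=\int_0^t\rho^{-1}\sin\rho\,d\rho$ satisfies $\Si(t)\ge c\min\{1,t\}$ for $t\ge0$.

\begin{assumption}\label{ass}
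Let $d\ge2$ and $a>1/2$. The operator $K$ is injective, and $P=(K^*K)^{-1/(2a)}$ has the following properties. For every $s>0$ the domain of $P^s$ is $H^s(\R^d)$, the norms $\|P^sf\|$ and $\|f\|_{H^s}$ are equivalent, and $P^s$ is a pseudodifferential operator whose symbol satisfies
\[
|\partial_x^\beta\partial_\xi^\mu p_s(x,\xi)|\le C_{s,\beta,\mu}\br{\xi}^{s-|\mu|},
\qquad |p_s(x,\xi)-\pp(x,\xi)^s|\le C_s\br{\xi}^{s-1}.
\]
Here $\pp(x,t\xi)=|t|\,\pp(x,\xi)$ for real $t$, and $c|\xi|\le\pp(x,\xi)\le C|\xi|$.
\end{assumption}

These are the usual properties of the powers of a positive elliptic operator \cite{Se,Ku}. They are immediate for a convolution whose transfer function has no zeros and has as squared modulus a classical elliptic symbol of order $-2a$. Neither isotropy nor translation invariance is assumed. By duality, $\|Kf\|$ is equivalent to $\|f\|_{H^{-a}}$.

Let $K=U|K|$ be the polar decomposition. A filter function $F$ with $F(\sigma)/\sigma$ bounded defines the operator $R_F=F(|K|)|K|^{-1}U^*$, and $R_FK=F(|K|)$. In the terminology of \cite{BBDS}, the \emph{weighted} and the \emph{fractional} Tikhonov filters are
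\begin{equation}\label{eq:filters}
\frac{\sigma^{r+1}}{\sigma^{r+1}+\alpha}\quad(r\ge0)\qquad\text{and}\qquad
\Big(\frac{\sigma^2}{\sigma^2+\alpha}\Big)^{\gamma}\quad(\gamma\ge1/2).
\end{equation}
The operator belonging to the first one is denoted by $R_{\alpha,r}$. The linear iteration $f_0=0$, $f_j=f_{j-1}+R_{F_j}(y^\delta-Kf_{j-1})$ has after $n$ steps the filter
\begin{equation}\label{eq:prod}
F=1-\prod_{j=1}^n(1-F_j).
\end{equation}
All iterated methods of \cite{BBDS} have this form, with factors from \eqref{eq:filters}.

For real $k\ge2$ let $C^k$ be the space of functions with bounded derivatives up to order $m=\lceil k\rceil-1$, those of order $m$ being H\"older continuous with exponent $k-m\in(0,1]$.

\begin{definition}\label{def:class}
The class $\mathcal S_k(M)$ consists of the nonempty open sets $\Omega\subset B_M$ such that each $p\in\partial\Omega$ is the origin of Cartesian coordinates in which
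\[
\Omega\cap B_{1/M}=\{x_d<\phi(x')\}\cap B_{1/M},\qquad \phi(0)=0,\quad\nabla\phi(0)=0,\quad\|\phi\|_{C^k}\le M.
\]
\end{definition}

Uniformly on this class, the outer normal $\nn$ is Lipschitz continuous, and the part of $\Gamma=\partial\Omega$ in any ball of radius $\varrho$ has surface measure at most $C\varrho^{d-1}$. The next proposition determines what optimal order will mean.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass} hold, let $k\ge2$, and let $M$ be large enough, depending on $d$ and $k$. For small $\delta$, every map $y^\delta\mapsto E(y^\delta)$ from data to measurable sets satisfies
\[
\sup|E(y^\delta)\sd\Omega|\ge c\,\delta^{\frac{k}{k+a-1/2}},\qquad
\sup d_H(\partial E(y^\delta),\partial\Omega)\ge c\,\delta^{\frac{k}{k+a+d/2-1}},
\]
where the suprema are taken over $\Omega\in\mathcal S_k(M)$ and $\|y^\delta-K\one_\Omega\|\le\delta$.
\end{proposition}

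\begin{proof}
Fix a bounded smooth set that agrees with $\{x_d<0\}$ in $(-2,2)^d$, a nonzero function $0\le\theta\in C_c^\infty((0,1)^{d-1})$ and an integer $J\ge a$. The Thue--Morse signs $\epsilon_m=\pm1$ are defined by $\prod_{i=0}^{J-1}(1-X^{2^i})=\sum_{m<2^J}\epsilon_mX^m$. For small $h>0$ and a set $Z\subset2^J\mathbb Z^{d-1}$ with $hZ\subset[-1,1]^{d-1}$ put
\[
\phi_0(x')=h^k\sum_{\zeta\in Z}\theta(x'/h-\zeta),\qquad
\phi_\pm(x')=\sum_{m:\,\epsilon_m=\pm1}\phi_0(x'-mhe_1).
\]
The bumps have disjoint supports, so $\phi_\pm$ are bounded in $C^k$. Replacing the flat piece of the boundary by their graphs gives sets $\Omega_\pm\in\mathcal S_k(M)$.

Let $g$ be the indicator function of $\{0\le x_d<\phi_0(x')\}$. Then $\one_{\Omega_+}-\one_{\Omega_-}=\sum_m\epsilon_mg(\cdot-mhe_1)$, and the Fourier transform of this function is bounded by $C\min\{1,h|\xi|\}^J|\hat g(\xi)|$. By Plancherel's theorem in $x'$, we have $\int|\hat g|^2d\xi'\le C\|\phi_0\|^2$ for every $\xi_d$. Hence
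\[
\|K(\one_{\Omega_+}-\one_{\Omega_-})\|^2\le C\|\phi_0\|^2\int_\R\min\{h,|\xi_d|^{-1}\}^{2a}d\xi_d\le Ch^{2a-1}\|\phi_0\|^2.
\]
If $Z$ is as large as possible, then $\|\phi_0\|\le Ch^k$ and $|\Omega_+\sd\Omega_-|\ge ch^k$. If $Z=\{0\}$, then $\|\phi_0\|\le Ch^{k+(d-1)/2}$ and $d_H(\partial\Omega_+,\partial\Omega_-)\ge ch^k$. Choose $h^{k+a-1/2}=c\delta$ in the first case and $h^{k+a+d/2-1}=c\delta$ in the second. Then $y^\delta=K\one_{\Omega_+}$ is compatible with both sets, and the triangle inequality gives the claim.
\end{proof}

%-------------------------------------------------------------
\section{Saturation results for edges}\label{sec:sat}
%-------------------------------------------------------------
In this section $d=2$, $K^*K=(I-\Delta)^{-a}$ with $a>1/2$, and $\Omega$ is a bounded open set whose boundary $\Gamma$ is of class $C^\infty$, with curvature $\kappa$.

\begin{definition}\label{def:adm}
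A filter $F:(0,1]\to[0,1]$ with $F(\sigma)/\sigma$ bounded is \emph{admissible} if
\[
\sigma\longmapsto\sigma^{-1/a}\frac{F(\sigma)}{1-F(\sigma)}\in[0,\infty]
\]
is nondecreasing. In particular $F$ is then nondecreasing.
\end{definition}

\begin{remark}\label{rem:adm}
Write $Q=F/(1-F)$. For \eqref{eq:prod} we have $1+Q=\prod_j(1+Q_j)$, so $Q$ is a sum of products of the $Q_j$. Thus linear iteration preserves admissibility. The spectral cut-off and the Landweber step $F=\sigma^2$ are admissible. The weighted filter has $Q=\sigma^{r+1}/\alpha$ and is admissible if $a(r+1)\ge1$. For the fractional filter, with $T=\sigma^2/(\sigma^2+\alpha)$,
\[
\frac{d\log Q}{d\log\sigma}=\frac{2\gamma(1-T)}{1-T^\gamma}\ge2\min\{1,\gamma\},
\]
so it is admissible if $2a\gamma\ge1$. For $a\ge1$, therefore, all methods of \cite{BBDS} are admissible, for any number of steps and any sequences $\alpha_n,r_n,\gamma_n$.
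\end{remark}

Some geometric hypothesis is natural, since a disc has circular level lines and their displacement can be corrected by changing the level.

\begin{definition}
A point $p_0\in\Gamma$ is \emph{nondegenerate} if $\kappa(p_0)\ne0$, $\kappa'(p_0)\ne0$, $p_0$ is not a centre of curvature of $\Gamma$, and no segment from $p_0$ to another point of $\Gamma$ is orthogonal to $\Gamma$ at both ends.
\end{definition}

On a noncircular ellipse all but finitely many points are nondegenerate.

A monotone filter is an average of spectral cut-offs, so we begin with these. Let $S_\Lambda$ be the orthogonal projection onto the frequencies $|\xi|<\Lambda$, and let $v_\Lambda=S_\Lambda\one_\Omega$. The following lemma is proved in the appendix. Its last part is a form of the planar Gibbs phenomenon, cf.~\cite{CV}.

\begin{lemma}\label{lem:cut}
Let $p_0$ be nondegenerate. There are an arc $I\subset\Gamma$ around $p_0$ and $\Lambda_1,t_1>0$ such that:
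\begin{itemize}
\item[(i)] $\|\nabla v_\Lambda\|_\infty\le C\Lambda$ for all $\Lambda>0$;
\item[(ii)] for $\Lambda\ge\Lambda_1$ we have $|v_\Lambda-\frac12|\le C/\Lambda$ on $I$, and for every subarc $I'\subset I$
\[
\int_{I'}\Big(v_\Lambda-\frac12+\frac{\kappa}{2\pi\Lambda}\Big)dS=O(\Lambda^{-3/2});
\]
\item[(iii)] for $\Lambda\ge\Lambda_1$, $p\in I$ and $|t|\le t_1$,
\[
c\min\{1,\Lambda|t|\}\le\sgn(t)\big(v_\Lambda(p)-v_\Lambda(p+t\nn(p))\big)\le C\min\{1,\Lambda|t|\}.
\]
\end{itemize}
\end{lemma}

\begin{theorem}[Saturation for level sets of filter methods]\label{thm:sat}
Let $d=2$ and $K^*K=(I-\Delta)^{-a}$ with $a>1/2$. Let $\Omega$ be a bounded smooth set with a nondegenerate boundary point. Then there is $c>0$ such that, for every sufficiently small $\delta$, one can find $y^\delta$ with $\|y^\delta-K\one_\Omega\|\le\delta$ and
\[
\big|\{R_Fy^\delta>\lambda\}\sd\Omega\big|\ge c\,\delta^{\frac{2}{a+3/2}}
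\]
for every level $\lambda\in\R$ and every admissible filter $F$ with $\|R_Fy^\delta-\one_\Omega\|\le c$.
\end{theorem}

\begin{proof}
\emph{Step 1: the data.} Since $\kappa'(p_0)\ne0$, there are closed arcs $I_1,I_2\subset I\setminus\{p_0\}$ of equal length, close to $p_0$ and on opposite sides of it, with $\min_{I_1}\kappa>\max_{I_2}\kappa$. Since $\kappa(p_0)\ne0$, one of the two unit tangent vectors $\ee$ at $p_0$ satisfies $\ee\cdot\nn\le-3c_1$ on $I_1$ and $\ee\cdot\nn\ge3c_1$ on $I_2$, for some $c_1>0$. With a small constant $\vartheta>0$ put
\[
\Lambda_0=\delta^{-\frac1{a+3/2}},\qquad\varepsilon=\vartheta\Lambda_0^{-2},\qquad
g=S_{\Lambda_0}\one_\Omega+(I-S_{\Lambda_0})\one_{\Omega+\varepsilon\ee},\qquad y^\delta=Kg.
\]
Averaging the bound $\|\one_{\Omega+z}-\one_\Omega\|^2\le C|z|$ over $|z|\le1/\Lambda$ gives $\int_{|\xi|\ge\Lambda}|\hat\one_\Omega|^2d\xi\le C/\Lambda$. Summing over dyadic annuli, we find
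\[
\|y^\delta-K\one_\Omega\|^2\le C\varepsilon^2\int_{|\xi|\ge\Lambda_0}|\xi|^{2-2a}|\hat\one_\Omega|^2d\xi\le C\varepsilon^2\Lambda_0^{1-2a}=C\vartheta^2\delta^2,
\]
which is at most $\delta^2$ for small $\vartheta$.

\emph{Step 2: a single cut-off.} Parametrize $I_i$ with constant speed by $p_i(\theta)$, $0\le\theta\le1$. For $t\in[c_1\varepsilon,2c_1\varepsilon]$ let
\[
x_1=p_1+\varepsilon\ee+t\nn(p_1),\qquad x_2=p_2+\varepsilon\ee-t\nn(p_2).
\]
For small $\delta$ we have $x_1\in\Omega$ and $x_2\notin\Omega$. Fix $t$ and set $D_\Lambda(\theta)=S_\Lambda g(x_2)-S_\Lambda g(x_1)$. With $\Lambda'=\min\{\Lambda,\Lambda_0\}$,
\[
S_\Lambda g=v_\Lambda(\cdot-\varepsilon\ee)+v_{\Lambda'}-v_{\Lambda'}(\cdot-\varepsilon\ee).
\]
Hence Lemma~\ref{lem:cut}(i) gives
\[
D_\Lambda=v_\Lambda(p_2-t\nn(p_2))-v_\Lambda(p_1+t\nn(p_1))+O(\varepsilon\Lambda_0).
\]
Let $b(\Lambda)=\Lambda^{-1}+\min\{1,\Lambda\varepsilon\}$. Then $b(\Lambda)\ge\sqrt\varepsilon$, and so $\varepsilon\Lambda_0\le\sqrt\vartheta\,b(\Lambda)$. Now apply parts (ii) and (iii) of the lemma, and recall that the curvature is larger on $I_1$. For a large constant $\Lambda_*$ and a small $\vartheta$, both fixed from now on, we obtain
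\begin{equation}\label{eq:D}
\int_0^1D_\Lambda\,d\theta\ge c\,b(\Lambda),\qquad\sup_\theta|D_\Lambda|\le C\,b(\Lambda)\qquad(\Lambda>\Lambda_*).
\end{equation}
We may assume $\Lambda_0\ge\Lambda_*+1$. For $\Lambda\le\Lambda_*$ we then have $S_\Lambda g=v_\Lambda$, so $|D_\Lambda|\le C$.

\emph{Step 3: averaging.} Let $F$ be admissible and $u=R_Fy^\delta$. The function $m(\rho)=F(\br\rho^{-a})$ is nonincreasing and tends to zero. So there is a probability measure $\mu$ on $[0,\infty)$ with $m(\rho)=\mu((\rho,\infty))$ for almost every $\rho$, and $u=\int S_\Lambda g\,d\mu(\Lambda)$. We use this formula as the pointwise representative of $u$ at the points $x_i$, where the integrand is bounded by Lemma~\ref{lem:cut}. Put
\[
\beta=\mu([0,\Lambda_*]),\qquad B=\int_{(\Lambda_*,\infty)}b\,d\mu .
\]
On the annulus $\Lambda_*<|\xi|<\Lambda_*+1$ we have $|\hat u-\hat\one_\Omega|=(1-m)|\hat\one_\Omega|\ge\beta|\hat\one_\Omega|$. The entire function $\hat\one_\Omega$ does not vanish identically there, so $\beta\le C\|u-\one_\Omega\|$. Thus the hypothesis on $F$ makes $\beta$ as small as we wish. In particular $B>0$.

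By admissibility, $(1-m(\rho))/(\br\rho m(\rho))$ is nondecreasing. If $\beta>0$, it follows that $1-m(\rho)\ge\beta\rho/(2\br{\Lambda_*})$ for $\Lambda_*<\rho\le1/\beta$. Therefore
\[
B\ge\int_{(\Lambda_*,\infty)}\frac{d\mu(\Lambda)}{\Lambda}=\int_{\Lambda_*}^\infty\frac{1-m(\rho)-\beta}{\rho^2}\,d\rho\ge c\beta\log\frac1\beta-C\beta .
\]
So $\beta/B$ is also as small as we wish. Integrating \eqref{eq:D}, we see that $D=u(x_2)-u(x_1)$ satisfies
\[
\int_0^1D\,d\theta\ge cB-C\beta\ge\tfrac12cB,\qquad\sup_\theta|D|\le CB .
\]
Consequently $D>0$ on a set of parameters $\theta$ whose measure is bounded below independently of $t$, $F$ and $\delta$.

If $u(x_2)>u(x_1)$, then at least one of $x_1,x_2$ lies in $\{u>\lambda\}\sd\Omega$, whatever $\lambda$ is. The maps $(\theta,t)\mapsto x_i$ are injective with Jacobians bounded below. Integration over $t$ gives $|\{u>\lambda\}\sd\Omega|\ge c\varepsilon=c\vartheta\delta^{2/(a+3/2)}$.
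\end{proof}

A convergent regularization method satisfies $\|R_Fy^\delta-\one_\Omega\|\le c$ for all small $\delta$. So if it uses admissible filters, no parameter choice rule and no choice of level gives a worst-case error $o(\delta^{2/(a+3/2)})$ for this $\Omega$. The exponent is exact, by the case $n=1$ of Theorem~\ref{thm:main} below.

%-------------------------------------------------------------
\section{Thresholded iterated weighted Tikhonov regularization}\label{sec:iter}
%-------------------------------------------------------------
\begin{definition}
Let $\alpha>0$ and $r\ge1$. The \emph{thresholded iterated weighted Tikhonov method} (TIWT) is
\begin{equation}\label{eq:tiwt}
\begin{cases}
u_0:=0,\qquad\Omega_j:=\{u_j>1/2\},\\[2pt]
\big[(K^*K)^{\frac{r+1}2}+\alpha I\big](u_{j+1}-u_j)=(K^*K)^{\frac{r-1}2}K^*\big(y^\delta-K\one_{\Omega_j}\big).
\end{cases}
\end{equation}
\end{definition}

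Since $u_j\in L^2$, the set $\Omega_j$ has finite measure and the method is well defined. With $u_j$ in place of $\one_{\Omega_j}$, it is the stationary iterated weighted Tikhonov method of \cite{BBDS}. Under the hypotheses below the functions $u_j$ are continuous.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $n\ge1$, $r\ge1$ and $s:=a(r+1)>4n+2d$. There are $h_0,c,C>0$, depending only on $K,r,n,M$, with the following property. If $2\le k\le2n$, $\Omega\in\mathcal S_k(M)$, $\|y^\delta-K\one_\Omega\|\le\delta$ and $\alpha=h^s$ with $0<h\le h_0$, then
\begin{equation}\label{eq:vol}
|\Omega_n\sd\Omega|\le C\big(h^k+\delta h^{\frac12-a}+\delta^2h^{-2a}\big).
\end{equation}
If in addition $\delta\le ch^{a+d/2}$, then
\begin{equation}\label{eq:haus}
d_H(\partial\Omega_n,\partial\Omega)\le C\big(h^k+\delta h^{1-a-\frac d2}\big).
\end{equation}
In particular, for small $\delta$, the choices $h^{k+a-1/2}=\delta$ and $h^{k+a+d/2-1}=\delta$ give, respectively,
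\[
|\Omega_n\sd\Omega|\le C\delta^{\frac k{k+a-1/2}}\qquad\text{and}\qquad
d_H(\partial\Omega_n,\partial\Omega)\le C\delta^{\frac k{k+a+d/2-1}} .
\]
\end{theorem}

Both orders are optimal by Proposition~\ref{prop:lower}. For the rest of the section the hypotheses of the theorem are in force, and
\[
N=2n+1,\qquad L=4n+2d,\qquad F_h=R_{\alpha,r}K=(I+h^sP^s)^{-1},\qquad w=R_{\alpha,r}(y^\delta-K\one_\Omega).
\]
In this notation \eqref{eq:tiwt} reads
\begin{equation}\label{eq:rec}
u_{j+1}=u_j+F_h(\one_\Omega-\one_{\Omega_j})+w.
\end{equation}
The next lemma, proved in the appendix, shows that $F_h$ averages at the scale $h$. It also extends $F_h$ to bounded functions.

\begin{lemma}\label{lem:kernel}
For $0<h\le1$ we have $F_hf(x)=\int G(x,z)f(x+hz)\,dz$, with a real kernel $G$ depending on $h$. With constants independent of $h$:
\begin{itemize}
\item[(i)] $|\partial^\beta_{x,z}G(x,z)|\le C\br z^{-L}$ for $|\beta|\le N$;
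\item[(ii)] $G(x,z)=G(x+hz,-z)$;
\item[(iii)] $F_h1-1$ and its derivatives up to order $N$ are bounded by $Ch$;
\item[(iv)] given $C_1\ge1$, there are $t_0,c>0$ such that, for small $h$, all $x$ and all $1\le|\nu|\le C_1$, the function $Q(t)=\frac12-\int_{z\cdot\nu<-t}G(x,z)\,dz$ satisfies
\[
Q'(t)\ge c\quad(|t|\le t_0),\qquad\sgn(t)\,Q(t)\ge c\quad(|t|\ge t_0).
\]
\end{itemize}
\end{lemma}

These properties hold uniformly in all Cartesian coordinate systems.

\subsection{Convergence analysis for a smooth edge}
Let $\tilde\phi$ be a smooth function on $\R^{d-1}$ whose derivatives of orders $1,\dots,N+1$ are bounded. We run the noise-free iteration on $\tilde\Omega=\{x_d<\tilde\phi(x')\}$:
\begin{equation}\label{eq:model}
\tilde u_0=0,\qquad\tilde\Omega_j=\{\tilde u_j>1/2\},\qquad
\tilde u_{j+1}=\tilde u_j+F_h(\one_{\tilde\Omega}-\one_{\tilde\Omega_j}).
\end{equation}
The mechanism is the following. The slope of $F_h\one_{\tilde\Omega}$ across the edge equals, up to a relative error $O(h^2)$, the response of $F_h$ to a thin layer along the edge. So \eqref{eq:model} acts as an approximate Newton method for the position of the edge.

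\begin{proposition}\label{prop:model}
For small $h$ and $1\le j\le n$ there are continuous functions $\psi_j$ with $|\psi_j|\le Ch^{2j-1}$ such that, at every point $x=(x',\tilde\phi(x')+ht)$,
\begin{equation}\label{eq:margin}
\sgn\big(t-\psi_j(x')\big)\big(\tfrac12-\tilde u_j(x)\big)\ge c\min\{1,|t-\psi_j(x')|\}.
\end{equation}
The constants and the range of $h$ depend on $\tilde\phi$ only through the bounds on its derivatives.
\end{proposition}

\begin{proof}
\emph{Step 1: flattening.} Conjugate $F_h$ by the volume preserving map $\Phi(x)=(x',x_d+\tilde\phi(x'))$. The new kernel is $G(\Phi(x),Z)$, where $Z=(\Phi(x+hz)-\Phi(x))/h$. Here $|Z|$ is comparable to $|z|$, and the derivatives of $Z$ up to order $N$ are $O(\br z)$. So the new kernel satisfies (ii) and (iii) of Lemma~\ref{lem:kernel}, and it satisfies (i) with the exponent $L-N\ge d+3$. It differs from $G(\Phi(x),\Phi'(x)z)$ by $O(h\br z^{2-L})$. Hence it satisfies (iv) for $\nu=e_d$, by (iv) for $G$ and $\nu=(-\nabla\tilde\phi,1)$. We call the new kernel $G$ again and assume $\tilde\phi=0$.

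Put $U_j(x',t)=\tilde u_j(x',ht)$. Then
\[
U_1(x',t)=\int_{z_d<-t}G((x',ht),z)\,dz
\]
has bounded derivatives up to order $N$. Differentiating the first argument of $G$ in $t$ produces a term $O(h)$, so (iv) gives
\begin{equation}\label{eq:profile}
\partial_tU_1\le-c\quad(|t|\le t_0),\qquad\sgn(t)\big(\tfrac12-U_1\big)\ge c\quad(|t|\ge t_0).
\end{equation}

\emph{Step 2: symmetry.} We write $O_m(\varepsilon)$ for a function of $x'$, or of $(x',t)$, whose derivatives of orders $0,\dots,m$ are bounded by $C\varepsilon$. Throughout, $m\le2n-2$. By (ii),
\[
G(x,z)-G(x,-z)=G(x+hz,-z)-G(x,-z).
\]
So the odd part of $G$ in $z$, with its derivatives up to order $2n$, is bounded by $Ch\br z^{-d-2}$. Let $G^0$ and $G^1$ be the values of $G$ and $\partial_{z_d}G$ at $((x',0),(z',0))$. The even part of $G$ does not contribute to the following integrals, and therefore
\begin{equation}\label{eq:moments}
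\int z'G^0dz'=O_m(h),\qquad\int G^1dz'=O_m(h).
\end{equation}
By the same bound and (iii), $q(x)=\int_{z_d<0}G(x,z)\,dz$ equals $\frac12+O(h)$, with derivatives up to order $2n$. Put $g(x')=\int G^0dz'$. At $t=0$ we have $U_1=q$, $\partial_tU_1=-g+h\partial_{x_d}q$ and $\partial_t^2U_1=\int G^1dz'+O_m(h)$. Hence
\begin{equation}\label{eq:U1}
U_1(\cdot,0)=\tfrac12+O_m(h),\qquad\partial_tU_1(\cdot,0)=-g+O_m(h^2),\qquad\partial_t^2U_1(\cdot,0)=O_m(h).
\end{equation}

\emph{Step 3: a thin layer.} Let $\psi=O_m(\varepsilon)$ with $m\ge2$ and $\varepsilon\le h$, and abbreviate $\psi^*=\psi(x'+hz')$. The value of $F_h(\one_{\{x_d<h\psi\}}-\one_{\{x_d<0\}})$ at $(x',ht)$ is
\[
W(x',t)=\int\psi^*\int_0^1G\big((x',ht),(z',\theta\psi^*-t)\big)\,d\theta\,dz'.
\]
We claim that
\begin{equation}\label{eq:W}
\partial_t^lW=O_m(\varepsilon)\ \ (l\le2),\qquad
\partial_tW(\cdot,0)=O_{m-2}(h\varepsilon),\qquad
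W(\cdot,0)=g\psi+O_{m-2}(h^2\varepsilon).
\end{equation}
The first bound follows by differentiation under the integral. For the others, expand $G$ in $z_d$ and insert $\psi^*=\psi+hz'\cdot\nabla\psi+O_{m-2}(h^2\varepsilon|z'|^2)$. The remainders are integrable because $G$ and its derivatives are $O(\br{z'}^{-d-3})$. This gives
\begin{align*}
\partial_tW(\cdot,0)&=-\psi\int G^1dz'+O_{m-2}(h\varepsilon),\\
W(\cdot,0)&=g\psi+h\nabla\psi\cdot\int z'G^0dz'+\tfrac12\psi^2\int G^1dz'+O_{m-2}(h^2\varepsilon),
\end{align*}
and \eqref{eq:W} follows from \eqref{eq:moments}.

\emph{Step 4: induction.} We show for $j=1,\dots,n$ that, with $m=2(n-j)$,
\begin{equation}\label{eq:ind}
\begin{gathered}
\partial_t^l(U_j-U_1)=O_m(h)\ \ (l\le2),\qquad\partial_t(U_j-U_1)(\cdot,0)=O_m(h^2),\\
U_j(\cdot,0)-\tfrac12=O_m(h^{2j-1}).
\end{gathered}
\end{equation}
The case $j=1$ is contained in \eqref{eq:U1}. Assume \eqref{eq:ind} for some $j$. For small $h$, the function $U_j$ inherits \eqref{eq:profile}. So the equation $U_j(x',t)=\frac12$ has a unique solution $t=\psi_j(x')\in(-t_0,t_0)$, and \eqref{eq:margin} holds. The implicit function theorem gives $\psi_j=O_m(1)$. Moreover,
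\[
U_j(\cdot,0)-\tfrac12=g_j\psi_j,\qquad g_j(x')=-\int_0^1\partial_tU_j(x',\theta\psi_j(x'))\,d\theta,
\]
where $g_j\ge c$ and $g_j=O_m(1)$. Therefore $\psi_j=O_m(h^{2j-1})$.

In particular $\psi_j=O_m(h)$. Expand $\partial_tU_1$ about $t=0$, using \eqref{eq:U1} and $\partial_t^3U_1=O_m(1)$, and expand $\partial_t(U_j-U_1)$ using \eqref{eq:ind}. The result is $g_j=g+O_m(h^2)$.

If $j<n$, then $m\ge2$ and $U_{j+1}=U_j-W$, where $W$ is formed with $\psi=\psi_j$ and $\varepsilon=h^{2j-1}$. By \eqref{eq:W} the first two statements of \eqref{eq:ind} pass to $j+1$, and
\[
U_{j+1}(\cdot,0)-\tfrac12=(g_j-g)\psi_j+O_{m-2}(h^{2j+1})=O_{m-2}(h^{2j+1}).\qedhere
\]
\end{proof}

\subsection{Perturbed data and finite smoothness}
With noise, the sets $\Omega_j$ need not be regular. We avoid their geometry by comparing \eqref{eq:rec} with \eqref{eq:model} near one point at a time. A \emph{model} is a subgraph $\tilde\Omega$ as above, in some Cartesian coordinates, or one of the sets $\emptyset$ and $\R^d$. For the last two, $\tilde u_j=\one_{\tilde\Omega}+O(h)$ for $j\ge1$ and small $h$, by Lemma~\ref{lem:kernel}(iii).

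Put $\ell=2n+d$. For $x_0\in\R^d$ and $\varepsilon>0$ we use the weight
\[
\omega(x)=\varepsilon\br{(x-x_0)/h}^\ell .
\]

\begin{lemma}\label{lem:comp}
For small $h$ the following statements hold, with constants independent of $x_0$, $\varepsilon$ and $h$.
\begin{itemize}
\item[(i)] Let $\chi:\R^{d-1}\to\R\cup\{\infty\}$ be measurable. If $|f|\le1$ and $f$ vanishes outside the set
\[
\big\{x:\ \min\{1,|x_d/h-\chi(x')|\}\le\omega(x)\big\},
\]
then $|F_hf|\le C\omega$.
\item[(ii)] If $\tilde\Omega$ is a model, $|w|\le\omega$ and $|F_h(\one_\Omega-\one_{\tilde\Omega})|\le\omega$, then $|u_n-\tilde u_n|\le C\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $x$ and let $z$ range over the unit cube centred at $\zeta\in\mathbb Z^d$. There $\omega(x+hz)\le b:=C\omega(x)\br\zeta^\ell$. If $b<1$, every line parallel to $e_d$ meets $\{z:f(x+hz)\ne0\}$ within the cube in a set of length at most $2b$. So this part of the cube has measure at most $2b$, which is trivially true also for $b\ge1$. Hence $|F_hf(x)|\le C\omega(x)\sum_\zeta\br\zeta^{\ell-L}$, and the sum converges because $L-\ell>d$.

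(ii) Subtracting \eqref{eq:model} from \eqref{eq:rec},
\[
u_{j+1}-\tilde u_{j+1}=u_j-\tilde u_j+w+F_h(\one_\Omega-\one_{\tilde\Omega})-F_h(\one_{\Omega_j}-\one_{\tilde\Omega_j}).
\]
Thus $|u_1-\tilde u_1|\le2\omega$. If $|u_j-\tilde u_j|\le C\omega$, then $|\tilde u_j-\frac12|\le C\omega$ on $\Omega_j\sd\tilde\Omega_j$. By \eqref{eq:margin}, part (i) applies to the last term, with a multiple of $\omega$ and with $\chi=\tilde\phi/h+\psi_j$. For the two trivial models it applies with $\chi=\infty$. The claim follows by induction.
\end{proof}

We measure the noise near a point by Peetre's maximal function \cite{Pe},
\[
w^*(x)=\sup_z\br z^{-\ell}|w(x+hz)|.
\]

\begin{proposition}\label{prop:point}
There are $c_*,T,C>0$ such that, for small $h$, every point $x_0\in\Omega_n\sd\Omega$ with $w^*(x_0)<c_*$ satisfies
\[
\dist(x_0,\Gamma)\le h\min\big\{T,\ C(h^{k-1}+w^*(x_0))\big\}.
\]
\end{proposition}

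\begin{proof}
Suppose that $\dist(x_0,\Gamma)>Th$. Take the model $\R^d$ if $x_0\in\Omega$, and $\emptyset$ otherwise. Then $|\one_\Omega-\one_{\tilde\Omega}|\le T^{-\ell}\br{(x-x_0)/h}^\ell$. By Lemma~\ref{lem:kernel}(i), Lemma~\ref{lem:comp}(ii) applies with $\varepsilon=CT^{-\ell}+w^*(x_0)$. It gives
\[
|u_n(x_0)-\one_\Omega(x_0)|\le C(h+T^{-\ell}+c_*).
\]
Fix $T$ large and $c_*$ small. For small $h$ the right side is less than $1/2$, which contradicts $x_0\in\Omega_n\sd\Omega$.

So $x_0=p+ht\nn(p)$, where $p\in\Gamma$ is a nearest point and $|t|\le T$. Use the coordinates of Definition~\ref{def:class} at $p$, so that $x_0=(0,ht)$. Let $\tilde\phi$ be the Taylor polynomial of $\phi$ of degree $\lceil k\rceil-1$, multiplied by a fixed cut-off function equal to one for $|x'|\le1/M$. Its derivatives are bounded uniformly in $p$, $\Omega$ and $k$.

On $\Omega\sd\tilde\Omega$ we have $|x_d-\tilde\phi(x')|\le C|x|^k$. Inside $B_{1/M}$ this is Taylor's theorem, and outside it follows from $|x_d-\tilde\phi(x')|\le C|x|$. As $k\le\ell$ and $|x_0|\le Th$,
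\[
|x_d-\tilde\phi(x')|/h\le Ch^{k-1}\br{(x-x_0)/h}^\ell\qquad\text{on }\Omega\sd\tilde\Omega .
\]
The two parts of Lemma~\ref{lem:comp} now give $|u_n(x_0)-\tilde u_n(x_0)|\le C(h^{k-1}+w^*(x_0))$.

The point $x_0$ belongs to $\Omega$ if and only if it belongs to $\tilde\Omega$. So it lies in $\tilde\Omega_n\sd\tilde\Omega$ or in $\Omega_n\sd\tilde\Omega_n$. In the first case $|t|\le|\psi_n(0)|$. In the second case \eqref{eq:margin} and $|t|\le T$ give $|t-\psi_n(0)|\le C(h^{k-1}+w^*(x_0))$. Since $|\psi_n(0)|\le Ch^{2n-1}\le Ch^{k-1}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\|f\|_V^2=\|f\|^2+h^s\|f\|^2_{H^{s/2}}$. Since $r\ge1$, we have $a\le s/2$, and the spectral theorem gives
\[
\|w\|_V\le C\delta\sup_{\rho>0}\frac{\rho^a(1+(h\rho)^{s/2})}{1+(h\rho)^s}\le C\delta h^{-a}.
\]
Tile $\R^d$ by cubes $Q$ of side $h$ with centres $x_Q$, and let $w_Q=\sup_Q|w|$. As $s/2>d$, the Sobolev inequality on each cube yields $\sum_Qw_Q^2\le Ch^{-d}\|w\|_V^2$. Also $w^*(x)^2\le C\sum_Qw_Q^2\br{(x-x_Q)/h}^{-2\ell}$. The integral of $\br{(x-x_Q)/h}^{-2\ell}$ is at most $Ch^d$ over $\R^d$, and at most $Ch^{d-1}$ over $\Gamma$. Therefore
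\begin{equation}\label{eq:max}
\|w^*\|_{L^2(\R^d)}\le C\delta h^{-a},\qquad
\|w^*\|_{L^2(\Gamma)}\le C\delta h^{-a-\frac12},\qquad
\|w^*\|_\infty\le C\delta h^{-a-\frac d2}.
\end{equation}

We have $w^*(x)\le Cw^*(p)$ whenever $|x-p|\le Th$. So Proposition~\ref{prop:point} shows that
\[
\Omega_n\sd\Omega\subset\{w^*\ge c_*\}\cup\big\{p+ht\nn(p):\ p\in\Gamma,\ |t|\le\min\{T,C(h^{k-1}+w^*(p))\}\big\}.
\]
By \eqref{eq:max} the first set has measure at most $C\delta^2h^{-2a}$. By the area formula, the Cauchy--Schwarz inequality and \eqref{eq:max}, the second has measure at most
\[
Ch\int_\Gamma(h^{k-1}+w^*)\,dS\le C\big(h^k+\delta h^{\frac12-a}\big).
\]
This proves \eqref{eq:vol}.

If $\delta\le ch^{a+d/2}$ with $c$ small, then $w^*<c_*$ everywhere. Hence $\Omega_n$ and $\Omega$ agree at all points at distance greater than $\varrho=C(h^k+\delta h^{1-a-d/2})$ from $\Gamma$. Thus $\partial\Omega_n$ lies within distance $\varrho$ of $\Gamma$. Conversely, for $p\in\Gamma$ and small $h$, the point $p-2\varrho\nn(p)$ belongs to $\Omega_n$ and $p+2\varrho\nn(p)$ does not. So the segment between them meets $\partial\Omega_n$. This proves \eqref{eq:haus}.

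Finally, if $\delta=h^{k+a-1/2}$, the three terms of \eqref{eq:vol} are $h^k$, $h^k$ and $h^{2k-1}$. If $\delta=h^{k+a+d/2-1}$, then $\delta h^{-a-d/2}=h^{k-1}$ tends to zero, and both terms of \eqref{eq:haus} equal $h^k$.
\end{proof}

The constants in \eqref{eq:vol} do not depend on $k$. So Lepskii's balancing principle \cite{Le} gives the optimal volume error without knowledge of the smoothness of the edge.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, write $\Omega^h$ for the set $\Omega_n$ obtained with $\alpha=h^s$. Let $\mathcal H$ consist of the numbers $2^{-i}h_0$, $i\ge0$, that are at least $\delta^{1/(a+1/2)}$. Let $\hat h$ be the largest element of $\mathcal H$ such that
\[
|\Omega^{\hat h}\sd\Omega^h|\le\tau\delta h^{\frac12-a}\qquad\text{for all }h\in\mathcal H\text{ with }h\le\hat h .
\]
If $\tau$ is large enough, depending on $K,r,n,M$, then $|\Omega^{\hat h}\sd\Omega|\le C\tau\delta^{k/(k+a-1/2)}$ for small $\delta$, all $k\in[2,2n]$ and all $\Omega\in\mathcal S_k(M)$.
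\end{corollary}

\begin{proof}
On $\mathcal H$ the third term of \eqref{eq:vol} is at most the second. For small $\delta$ there is $h_*\in\mathcal H$ with $h_*\le\delta^{1/(k+a-1/2)}<2h_*$. With the constant $C$ of \eqref{eq:vol}, every $h\le h_*$ in $\mathcal H$ satisfies $|\Omega^h\sd\Omega|\le3C\delta h^{1/2-a}$. If $\tau\ge6C$, then $h_*$ passes the test, so $\hat h\ge h_*$. Hence $|\Omega^{\hat h}\sd\Omega|\le(\tau+3C)\delta h_*^{1/2-a}$.
\end{proof}

\begin{remark}
The grey level need not be known. Let $f^\dag=b\one_\Omega$ with $1/M\le b\le M$. Take a smooth probability density $\varphi$ whose support is so small that a translate of it fits in every set of the class. Then $\varphi(\cdot-x)=K^*z_x$ with $\|z_x\|\le C$, and $\hat b=\sup_x\langle y^\delta,z_x\rangle=b+O(\delta)$. So the theorem applies to $y^\delta/\hat b$ with noise level $C\delta$. Images of varying intensity, severely ill-posed operators and random noise are not covered by our results, and we do not claim that the lower bound on $r$ is necessary.
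\end{remark}

\appendix
%-------------------------------------------------------------
\section{Proofs of the kernel lemmas}\label{app}
%-------------------------------------------------------------
\begin{proof}[Proof of Lemma~\ref{lem:cut}]
The operator $S_\Lambda$ is convolution with $\Lambda^2\mathcal J(\Lambda z)$. Here $\mathcal J(z)=J_1(|z|)/(2\pi|z|)=O(\br z^{-3/2})$, and $J_0,J_1$ are the Bessel functions. Thus
\begin{equation}\label{eq:grad}
\nabla v_\Lambda(x)=-\Lambda^2\int_\Gamma\mathcal J(\Lambda(x-q))\,\nn(q)\,dS(q).
\end{equation}
The length of $\Gamma$ in a disc of radius $\varrho$ is at most $C\varrho$, and (i) follows.

The convolution kernel is the divergence of the smooth field $(1-J_0(\Lambda|z|))z/(2\pi|z|^2)$. Let $\eta(x,q)=(q-x)\cdot\nn(q)/|q-x|^2$. The divergence theorem and Gauss's formula for the double layer potential give
\begin{equation}\label{eq:dl}
v_\Lambda(x)=\iota(x)-\frac1{2\pi}\int_\Gamma J_0(\Lambda|q-x|)\,\eta(x,q)\,dS(q),
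\end{equation}
where $\iota=\frac12$ on $\Gamma$ and $\iota=\one_\Omega$ elsewhere. On $\Gamma\times\Gamma$ the function $\eta$ is smooth, with $\eta(p,p)=\kappa(p)/2$.

To prove (ii), let $x=p\in\Gamma$ and split the integral by a smooth cut-off function of $|q-p|$. Near $p$ the signed chord length $\varrho$ is a smooth coordinate. So the near part is $\int J_0(\Lambda\varrho)A_p(\varrho)\,d\varrho$, where $A_p$ is bounded in $C_c^\infty(\R)$ and $A_p(0)=\kappa(p)/2$. By Poisson's integral for $J_0$, it equals
\[
\frac1\pi\int_{-1}^1\frac{\hat A_p(\Lambda\tau)}{\sqrt{1-\tau^2}}\,d\tau=\frac{\kappa(p)}\Lambda+O(\Lambda^{-3}),
\qquad\hat A_p(\xi)=\int A_p(\varrho)e^{-i\varrho\xi}d\varrho .
\]
In the far part, $\varrho=|q-p|$ is bounded below, and
\[
J_0(\Lambda\varrho)=\Big(\frac2{\pi\Lambda\varrho}\Big)^{1/2}\cos(\Lambda\varrho-\pi/4)+O(\Lambda^{-3/2}).
\]
Let $\partial_p,\partial_q$ be the derivatives in arc length. The equations $\partial_q\varrho=\partial_q^2\varrho=0$ say that $p$ is the centre of curvature at $q$. The equations $\partial_p\varrho=\partial_q\varrho=0$ say that the chord is orthogonal to $\Gamma$ at both ends. By nondegeneracy and compactness there is an arc $I$ around $p_0$ such that, for $p\in I$ and $q$ in the far part,
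\[
|\partial_q\varrho|+|\partial_q^2\varrho|\ge c,\qquad|\partial_p\varrho|+|\partial_q\varrho|\ge c .
\]
By the first inequality and van der Corput's lemma \cite[Chapter VIII]{St}, integration in $q$ gains a factor $\Lambda^{-1/2}$. So the far part is $O(\Lambda^{-1})$. By the second inequality, one integration by parts on $I'\times\Gamma$ gains a factor $\Lambda^{-1}$, boundary terms included. So the integral of the far part over $I'$ is $O(\Lambda^{-3/2})$. This proves (ii).

To prove (iii), let $x=p+t\nn(p)$ with $|t|$ small. Then
\[
|q-x|\ge|t|,\qquad|q-x|^2\ge c(t^2+|q-p|^2),\qquad|(q-x)\cdot\nn(q)|\le C(|t|+|q-p|^2).
\]
Hence $\int_\Gamma|\eta(x,q)|\,dS\le C$, and \eqref{eq:dl} gives $|v_\Lambda(x)-\one_\Omega(x)|\le C(\Lambda|t|)^{-1/2}$. Together with (ii), this proves (iii) when $\Lambda|t|\ge T$, for a large constant $T$ and large $\Lambda$.

For $\Lambda|t|\le T$, dilate \eqref{eq:grad} by the factor $\Lambda$ about $p$. The dilated curve converges locally to its tangent line, and the tails of the integral are uniformly small by the decay of $\mathcal J$. Therefore
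\[
\Lambda^{-1}\partial_tv_\Lambda(p+t\nn(p))=-\int_\R\mathcal J(\tau,\Lambda t)\,d\tau+o(1)=-\frac{\sin\Lambda t}{\pi\Lambda t}+o(1)
\]
as $\Lambda\to\infty$, uniformly in $p$ and in $\Lambda|t|\le T$. Integrating, $v_\Lambda(p)-v_\Lambda(x)=\pi^{-1}\Si(\Lambda t)+o(\Lambda|t|)$. This proves (iii) in the remaining range.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
For (i) we follow the commutator method of Beals \cite{Be}. Let $V$ be $H^{s/2}$ with the norm $\|f\|_V^2=\|f\|^2+h^s\|f\|_{H^{s/2}}^2$. By Assumption~\ref{ass}, the operator $A=I+h^sP^s:V\to V^*$ is bounded and coercive, uniformly in $h$. So $F_h=A^{-1}:V^*\to V$ is uniformly bounded.

Let $\mathbf d_x$ be the Dirac mass at $x$. Since $2N+d<s$, we have $\|(h\partial)^\beta\mathbf d_x\|_{V^*}\le Ch^{-d/2}$ for $|\beta|\le N$. Hence each bounded operator $B:V^*\to V$ has a continuous rescaled kernel $G_B(x,z)=h^d(B\mathbf d_{x+hz})(x)$, with
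\begin{equation}\label{eq:GB}
|\partial_z^\beta G_B|\le C\|B\|_{V^*\to V}\qquad(|\beta|\le N).
\end{equation}
Put $G=G_{F_h}$. As $F_h$ is real and self-adjoint, $G$ is real and satisfies (ii).

Let $A(\tau,\zeta)$ be the operator with symbol $1+h^sp_s(x+\tau,\xi+\zeta/h)$. It is the conjugate of $A$ by a translation and a modulation. So it is invertible, and its inverse has the rescaled kernel $G(x+\tau,z)e^{i\zeta\cdot z}$. As an operator from $V$ to $V^*$, it depends smoothly on $(\tau,\zeta)$.

Consider a derivative $\partial_\tau^{\beta'}\partial_\zeta^\mu A(0,0)$ of positive order with $|\mu|\le L$. It is $h^m$ times a fixed pseudodifferential operator of order $m=s-|\mu|\in[0,s]$, which maps $H^{m/2}$ boundedly to $H^{-m/2}$ \cite[Chapter VI]{St}. Since $h^{m/2}\|f\|_{H^{m/2}}\le C\|f\|_V$, this derivative is bounded from $V$ to $V^*$ uniformly in $h$. The rule for differentiating an inverse then bounds the same derivatives of $A(\tau,\zeta)^{-1}$ at $(0,0)$ uniformly from $V^*$ to $V$. By \eqref{eq:GB}, the functions $\partial_z^\beta(z^\mu\partial_x^{\beta'}G)$ are uniformly bounded for $|\beta|,|\beta'|\le N$ and $|\mu|\le L$. The Leibniz rule gives (i).

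Next write $F_hA\varphi=\varphi$ for a Schwartz function $\varphi$ and insert the Fourier representation of $A\varphi$. By Fubini's theorem, for all $x$ and $\xi$,
\begin{equation}\label{eq:wave}
\int G(x,z)\,e^{iz\cdot\xi}\big(1+h^sp_s(x+hz,\xi/h)\big)\,dz=1 .
\end{equation}
For $\xi=0$ this reads $F_h1-1=-h^sF_h(p_s(\cdot,0))$, and (iii) follows from (i).

By Assumption~\ref{ass}, $h^sp_s(x+hz,\xi/h)=\pp(x,\xi)^s+O(h\br z\br\xi^s)$. So \eqref{eq:wave} gives, uniformly in $x$ and $\xi$,
\[
\int G(x,z)\,e^{iz\cdot\xi}dz=\frac1{1+\pp(x,\xi)^s}+O(h).
\]
The integral is $O(\br\xi^{-2})$ by (i), and so is the fraction. Put $\xi=\rho\nu$ and invert the Fourier transform in $\rho$. It follows that $Q'(t)-\frac d{dt}\Theta(t/\pp(x,\nu))\to0$ as $h\to0$, uniformly in $x,\nu,t$, where
\[
\Theta(t)=\frac1\pi\int_0^\infty\frac{\sin t\rho}{\rho(1+\rho^s)}\,d\rho=\frac1\pi\int_0^\infty\Si(t\rho)\,\frac{s\rho^{s-1}}{(1+\rho^s)^2}\,d\rho .
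\]
By (i), $Q'(t)=O(\br t^{-2})$ uniformly in $h$. Also $Q(\infty)=\Theta(\infty)=\frac12$. Hence $Q(t)-\Theta(t/\pp(x,\nu))\to0$ uniformly as well. The function $\Theta$ is odd, continuously differentiable and positive on $(0,\infty)$, and $\Theta'(0)>0$. Since $\pp(x,\nu)$ stays in a compact subset of $(0,\infty)$, this proves (iv).
\end{proof}

\end{document}
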